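# Blind spots of score tests for a change-point in right censored transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosorok and Song proposed sup and mean score tests for a covariate threshold in transformation models, and showed that they have power against contiguous alternatives. We show that, under their conditions, this guarantee does not extend to fixed alternatives. Consider a two-group design with fewer than half of the subjects above the threshold and with independent censoring bounded away from zero. For any compact interval of positive jumps, we construct a transformation satisfying their conditions for which the limiting power of both tests equals the nominal level on the whole interval, although the model is correctly specified.

In the other direction, among data distributions with bounded covariates and hazards bounded away from zero and infinity, the tests detect every distribution that a threshold fits better if and only if the error density is log-concave. For alternatives within the model we find the best constant in a lower bound on the drift of the score. The constant is negative for an open dense set of frailty distributions, and the tests then miss some alternative with a time-dependent covariate. A modification that uses only the null fit is consistent against all alternatives within the model and has unchanged local power.

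## 1. Introduction

In a transformation model with a covariate threshold, the failure time $T$ satisfies
$$
P[T>t\mid Z,Y]=\Lambda\left(\int_0^t e^{\beta'Z(s)+(\alpha+\eta'Z_2(s))\mathbf 1\{Y>\zeta\}}\,dA(s)\right).\tag{1}
$$
Here $\Lambda$ is known, $A$ is an unknown increasing function, $Z=(Z_1,Z_2)$ may depend on time, and $Y$ is scalar. Extending the work of Pons [11] on the Cox model, Kosorok and Song [8] developed likelihood inference for (1) under right censoring. For the hypothesis $H_0:\alpha=0,\ \eta=0$ they proposed two tests based on the score process at the null fit. These tests are attractive because the threshold model never has to be fitted.

The power results of [8] concern jumps of order $n^{-1/2}$, as does the optimality theory for such tests [1, 13]. The sup functional goes back to Davies [2]. One would expect a test that detects these small jumps to detect a fixed jump with probability tending to one. We ask when this is true.

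It is known that score tests can be inconsistent. Freedman [4] gives parametric examples and identifies spurious roots of the expected likelihood equation as one cause. Log-rank tests can miss crossing hazards (see [5] for a recent treatment), but those alternatives lie outside the model from which the test is derived.

On the positive side, log-concave errors are a classical source of concave likelihoods [12], and Hunter and Lange [6] use concavity in the proportional odds model. Kosorok, Lee and Fine [7] study misspecified frailty fits, including the direction of the estimated effects. We know of no earlier analysis of the tests of [8] at fixed alternatives.

We obtain four results.

1. The tests can miss every jump in $[\epsilon,1/\epsilon]$. Within such an interval, the set of missed jumps can be any prescribed closed set.
2. When misspecified data distributions are allowed, log-concavity of the error density is necessary and sufficient for consistency. All the named families in [8] have this property.
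3. Within the model, the worst case over all designs reduces to an inequality for a single subject. This inequality fails for a generic frailty distribution.
4. The defect can be removed, for alternatives within the model, without fitting the threshold model.

Section 2 lists the assumptions, and section 3 relates the power of the tests to the drift of the score. Sections 4 to 7 contain the four results. Section 8 contains the proofs.

## 2. The data set-up and model assumptions

We observe $n$ independent copies of $(V,\delta,Z,Y)$, where $V=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. We write $N(t)=\delta\mathbf 1\{V\le t\}$ and $G=-\log\Lambda$. The following conditions come from [8].

- **A1.** $C$ is independent of $T$ given $(Z,Y)$, $0<C\le\tau$, and $P[C=\tau\mid Z,Y]>0$.
- **A2.** $Z$ is left-continuous, and its supremum norm and total variation on $[0,\tau]$ are bounded by a constant.
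- **B.** For known $a<b$, the events $\{Y<a\}$ and $\{Y>b\}$ have positive probability. Given either event, the covariance matrix of $Z(t)$ is positive definite for some $t\in(0,\tau]$.
- **C.** The parameters $\alpha,\beta,\eta$ range over bounded open convex sets $\Upsilon,B_1,B_2$, which we take to contain the origin. Also $\zeta\in(a,b)$, $A(0)=0$, and $A$ has a finite positive derivative.
- **D1.** $\Lambda$ is positive and three times continuously differentiable on $[0,\infty)$, with $\Lambda(0)=1$ and $\Lambda'<0<\Lambda''$.
- **D2.** For some $c_0>0$, the functions $u^{c_0}\Lambda(u)$ and $u^{1+c_0}\Lambda'(u)$ are bounded.

Conditions D1 and D2 are in force throughout. A *model alternative* is a distribution that satisfies these conditions and (1), with $(\alpha_0,\eta_0)\ne0$. In all our examples $Y$ is uniform and independent of $(C,Z)$, so the remaining conditions B2 and B3 of [8, section 2] also hold.

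The tests are invariant under increasing changes of the time scale, so we take $A_0(t)=t$. Let $\mathcal P$ be the class of distributions that satisfy A1, A2 and B, and whose conditional hazard given $(Z,Y)$ lies between two positive constants on $[0,\tau]$. It contains the model alternatives, but its members need not satisfy (1).

Put $f=-\Lambda'$. The *error density* is $p(x)=e^xf(e^x)$. When the exponent in (1) is zero, it is the density of $\log A(T)$.

## 3. The score tests and their drift

Let $\ell_1=\log f$, $\ell_0=\log\Lambda$ and $k_j=-\ell_j'$. By D1, $k_0$ and $k_1$ are positive and continuously differentiable.

An *index* is a bounded measurable function $r(t)=r(t;Z,Y)$. Indices that agree almost everywhere are identified. With $H_r(t)=\int_0^te^{r(s)}ds$, the log-likelihood of one observation and its derivative in direction $h$ are
$$
l(r)=\delta r(V)+\ell_\delta(H_r(V)),\qquad U_r[h]=\delta h(V)-k_\delta(H_r(V))\int_0^Vh\,dH_r .
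$$

A *null index* has the form $g(t)+\beta'Z(t)$, with $g$ nonrandom and $\beta$ in the closure of $B_1$. It corresponds to $A(t)=\int_0^te^g$. A *null direction* has the same form with $\beta$ unrestricted. A *threshold index* is a null index plus $v'\tilde Z(t)\mathbf 1\{Y>\zeta\}$, where $v=(\alpha,\eta')'$ and $\tilde Z=(1,Z_2')'$. Put $L(r)=Pl(r)$ and
$$
D(P)=\sup_{\text{threshold }r}L(r)-\sup_{\text{null }r}L(r).
$$
For a model alternative, $D(P)$ is the Kullback–Leibler distance to the null model.

The null fit $(\hat\beta,\hat A)$ maximizes
$$
\mathbb P_n\{\delta\log(n\Delta A(V))+\delta\beta'Z(V)+\ell_\delta(H(V))\},\qquad H(t)=\int_0^te^{\beta'Z}dA,
$$
with $\beta$ in the closure of $B_1$. The score process is
$$
\hat S(\zeta)=\sqrt n\,\mathbb P_n\mathbf 1\{Y>\zeta\}\Big\{\delta\tilde Z(V)-k_\delta(\hat H(V))\int_0^V\tilde Z\,d\hat H\Big\},\qquad\zeta\in[a,b].
$$

As in [8, section 9], the fit and the score are recomputed $M$ times with i.i.d. positive weights $\kappa_i$, divided by their average. We assume that $\int_0^\infty P[\kappa_1>u]^{1/2}du<\infty$ and that the standard deviation of $\kappa_1$ equals its mean, as for exponential weights. Let $\hat V(\zeta)$ be the sample covariance of the $M$ replicates, with divisor $M$.

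The sup and mean statistics are the supremum and the integral over $[a,b]$ of $\hat S'\hat V^{-1}\hat S$. Each test rejects when its statistic exceeds the $1-\pi$ quantile of the same statistic computed from the centered replicates. To cover singular matrices, we read $x'\hat V^{-1}x$ as $\sup_y(2y'x-y'\hat Vy)$.

We call the tests *consistent* at $P$ if, for each $M$, both rejection probabilities tend to one. We call them *blind* at $P$ if both satisfy
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\big|P[\text{reject}]-\pi\big|=0 .
$$
Either property carries over to $M=M_n\to\infty$ sufficiently slowly, which is the regime of [8, corollary 3].

**Lemma 1.** *Let $P\in\mathcal P$.*

*(i) $L$ attains its maximum over null indices. All maximizers are bounded by a constant that depends only on $\Lambda$, $\tau$, $B_1$, $P[C=\tau]$ and the bounds on $Z$ and the hazard.*

*(ii) Almost surely, every subsequence of $(\hat\beta,\hat A)$ has a further subsequence that converges uniformly to the pair $(\beta^*,A^*)$ of some maximizer. The same holds for each weighted fit.*

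For a maximizer $r^*$, define the *drift*
$$
\mu(\zeta)=P\,\mathbf 1\{Y>\zeta\}\,U_{r^*}[\tilde Z].
$$

**Lemma 2.** *If $P\in\mathcal P$, the maximizer is unique, and $\mu(\zeta)\ne0$ for some $\zeta\in(a,b)$, then the tests are consistent at $P$.*

Call $P\in\mathcal P$ *regular* if the maximizer is unique, $\beta^*\in B_1$, and the second derivative of $L$ at $r^*$ is negative in every nonzero null direction.

**Lemma 3.** *Let $P\in\mathcal P$.*

*(i) If the law of $T$ given $(C,Z)$ is that of a null index with $\beta\in B_1$, then $P$ is regular and that index is the maximizer.*

*(ii) If $P$ is regular, the null fit converges uniformly at rate $\sqrt n$. If in addition $Y$ has no atoms and $\mu\equiv0$ on $[a,b]$, then the tests are blind at $P$.*

## 4. Blind sets of effect sizes

Let $C$, $Z$ and $Y$ be independent. Let $Y$ be uniform on $[0,1]$, with $0<a<\zeta_0<b<1$ and $\zeta_0>1/2$. Let $Z=Z_2$ be a bounded, nondegenerate, time-independent scalar. Let $C$ satisfy A1 and be bounded away from zero. Take $\beta_0=\eta_0=0$, so that the only effect is the jump $\alpha_0$.

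**Theorem 1.** *Fix such a design, numbers $0<\alpha_1<\alpha_2$ in $\Upsilon$, and a closed set $\mathcal K\subset[\alpha_1,\alpha_2]$. There is a transformation $\Lambda$ satisfying D1 and D2 with the following property. If the data follow (1) with this $\Lambda$ and with $\alpha_0\in[\alpha_1,\alpha_2]$, then the tests based on the same $\Lambda$ are blind when $\alpha_0\in\mathcal K$ and consistent when $\alpha_0\notin\mathcal K$.*

In particular, one may take $\mathcal K=[\epsilon,1/\epsilon]$. The assumptions of [8, section 2] therefore guarantee no power on any prescribed compact range of positive jumps. Yet at these alternatives $\alpha_0$ and $\zeta_0$ are consistently estimated [8, theorem 1].

**Remark 1.** The failure does not come from the choice of the sup or mean functional. The proof shows that the whole score process has the same centered Gaussian limit as its bootstrap fluctuation.

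**Remark 2.** The score of an observed failure is $p'/p$ evaluated at its fitted residual, so it vanishes where $p$ is flat. We make $p$ flat on a long interval and insert narrow bumps. The contribution of a bump to the drift depends on the shape of $p$ at a distance proportional to $\alpha_0$. A small ripple at that distance controls the contribution through a linear convolution equation. The resulting $\Lambda$ is built for the design and is not a frailty transformation.

## 5. Transformations for which the tests are consistent

**Theorem 2.** *If the error density is log-concave, the tests are consistent at every $P\in\mathcal P$ with $D(P)>0$, and in particular at every model alternative. If it is not log-concave, they are blind at some $P\in\mathcal P$ with $D(P)>0$.*

The first assertion allows time-dependent covariates and covariate-dependent censoring. The distribution in the second assertion need not satisfy (1).

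**Lemma 4.** *The error density is log-concave for the Cox and odds-rate models, for inverse Gaussian and log-normal frailties, and for $\Lambda(u)=(1+2cu+u^2)^{-1}$ with $1/2<c<1$.*

## 6. A sharp bound on the drift within the model

Consider one subject who is censored at a fixed time $c$ and has a nonrandom true index $h$. Define
$$
J_c(h)=E_hU_0[h],\qquad K_c(h)=E_h\{l(h)-l(0)\}.
$$
Thus $J_c(h)$ is the expected score at the wrong index $0$ in the direction of the truth, and $K_c(h)$ is the Kullback–Leibler divergence. Explicitly,
$$
J_c(h)=\int_0^c\Big\{h(u)-k_1(u)\int_0^uh\Big\}f(H_h(u))e^{h(u)}du-\Lambda(H_h(c))k_0(c)\int_0^ch.\tag{2}
$$
Let $\rho(\Lambda)$ be the infimum of $J_c(h)/K_c(h)$ over $c>0$ and bounded $h\ne0$ on $[0,c]$.

**Theorem 3.** *(i) Over all model alternatives, with arbitrary designs and parameter sets, and over all maximizers $r^*$,*
$$
\inf\frac{(\alpha_0,\eta_0')\,\mu(\zeta_0)}{D(P)}=\rho(\Lambda).
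$$
*Always $\rho(\Lambda)\le1$, with equality if the error density is log-concave.*

*(ii) If $\rho(\Lambda)>0$, the tests are consistent at every model alternative for which the maximizer is unique.*

*(iii) If $\rho(\Lambda)<0$, the tests are blind at some model alternative. This alternative has $C=\tau$, a scalar time-dependent covariate with two possible paths, and a small proportion of subjects above the threshold.*

We do not settle the case $\rho(\Lambda)=0$.

Let $\mathcal W$ be the class of frailty distributions admitted in [8]. These are the laws of $W>0$ with $EW^4<\infty$ and $EW^{-c}<\infty$ for some $c>0$. The corresponding transformation is $\Lambda(u)=Ee^{-uW}$.

**Theorem 4.** *The distributions with $\rho(\Lambda)<0$ form a subset of $\mathcal W$ that is open in the weak topology and dense in total variation. This subset contains every distribution with two equally likely values whose ratio is at least $e^{10}$.*

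The consistency of the tests for the standard frailty families can therefore be destroyed by an arbitrarily small change in the frailty distribution, even when the change is known.

## 7. A consistent modification

Let $\bar Z=(1,Z')'$ and
$$
\hat R_n=\sup_{\zeta\in[a,b]\cup\{-\infty\}}\ \sup_{t\le\tau}\left|\mathbb P_n\mathbf 1\{Y>\zeta\}\int_0^{t\wedge V}\bar Z(s)\,\{dN(s)-dG(\hat H(s))\}\right|.
$$
This is a cumulative martingale residual statistic of the kind studied by Lin, Wei and Ying [9]. We add it to the score tests in the manner of the power enhancement of [3].

**Proposition 1.** *Modify either test so that it also rejects when $\hat R_n>n^{-1/4}$. The modified test is consistent at every model alternative. Under a null distribution satisfying the conditions of section 2, and under any sequence contiguous to it, the modified and original tests agree with probability tending to one.*

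## 8. Proofs

We use three facts repeatedly, for $P\in\mathcal P$.

**(F1)** If $U_r[h]=0$ almost surely, then $h=0$. Indeed, given $(Z,Y)$, an observed failure has positive density on $[0,\tau]$. Hence $h(t)=k_1(H_r(t))\int_0^th\,dH_r$ for almost every $t$, and Gronwall's inequality applies.

**(F2)** If $g+\beta'Z+v'\tilde Z\mathbf 1\{Y>\zeta\}=0$ for some $\zeta\in[a,b]$, then $g$, $\beta$ and $v$ vanish. By left-continuity, the covariance matrices in B are positive definite on intervals of time. Conditioning on $Y<a$ gives $\beta=0$ and $g=0$. Conditioning on $Y>b$ then gives $v=0$.

**(F3)** Let $A(\tau)$ and $\beta$ be bounded. Let the direction $h$ be of the form in (F2), with bounded coefficients and with $g$ in a bounded subset of the space $BV$ of functions of bounded variation. Then the scores form a Donsker class, and so do the functions $\mathbf 1\{V\ge t\}e^{\beta'Z(t)}k_\delta(H(V))$. By integration by parts, they are Lipschitz in $(\beta,A)$ in the uniform norm. The mean score is Fréchet differentiable, uniformly in $h$. These statements follow from [8, lemmas 4 and 14 and the proof of theorem 2]. The arguments there use A2 and D1, and do not require $P$ to satisfy (1).

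*Proof of lemma 1.* We follow the method of [10]. Let $Q$ be $\mathbb P_n$, a weighted version of it, or $P$. Write $w=dA/d(QN)$. Up to an additive constant, the criterion is
$$
Q\{\delta\log w(V)+\delta\beta'Z(V)+\ell_\delta(H(V))\}.
$$
Suppose $|\beta'Z|\le m$. Since $f$ and $\Lambda$ decrease, the criterion is at most
$$
m+\int\log\{w\,f(e^{-m}A)\}\,d(QN)+Q[V=\tau,\delta=0]\log\Lambda(e^{-m}A(\tau)).
$$
The integral is at most $\int f(e^{-m}A)\,dA\le e^m$. The choice $w=1$ gives a value that is bounded below. Since $\Lambda(\infty)=0$, it follows that $A(\tau)$ is bounded at any maximizer. In the empirical cases this holds almost surely for large $n$.

Differentiating in $w$ gives
$$
1/w(t)=Q\,\mathbf 1\{V\ge t\}e^{\beta'Z(t)}k_\delta(H(V)).\tag{3}
$$
Thus $w$ lies between two positive constants. So does the density of $PN$, which gives the bound in (i).

The increments of $\hat A$ are bounded by a multiple of those of $\mathbb P_nN$, which converges uniformly to a Lipschitz function. Hence every subsequence of fits has a uniformly convergent further subsequence. Along it, $\hat w$ converges uniformly by (3) and (F3), and the criterion converges to its population value at the limit.

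For fixed $(\beta,w)$ with $\log w$ bounded, the empirical criterion also converges almost surely to its population value. Comparison with a countable maximizing sequence shows that the limit of the fits is a maximizer. The weighted case is identical. $\Box$

Lemma 1 and (F2) show that $D(P)>0$ at every model alternative, since the true index differs from $r^*$.

*Proof of lemma 2.* By lemma 1 and (F3), $\hat S/\sqrt n$ and each of its replicates converge uniformly to $\mu$. Hence $\hat V/n\to0$ uniformly. The drift is right-continuous, so it is bounded away from zero on some interval. On that interval
$$
\hat S'\hat V^{-1}\hat S\ge|\hat S|^2/\operatorname{tr}\hat V\to\infty
$$
uniformly. A centered replicate $x$ satisfies $y'\hat Vy\ge(y'x)^2/M$ for all $y$, so its quadratic form is at most $M$. The critical values are therefore bounded. $\Box$

*Proof of lemma 3.* In part (i), uniqueness follows from Jensen's inequality and (F2). The second derivative in direction $h$ is $-PU_{r^*}[h]^2$, which is negative by (F1).

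For part (ii), write $H^*=H_{r^*}$. For a direction $h$ put
$$
\xi_h(t)=\mathbf 1\{V\ge t\}e^{\beta^{*\prime}Z(t)}\Big\{k_\delta(H^*(V))h(t)+k_\delta'(H^*(V))\int_0^Vh\,dH^*\Big\},
$$
and define $\sigma h=(\sigma_1h,\sigma_2h)$ by $\sigma_1h=P\int Z\xi_h\,dA^*$ and $\sigma_2h=P\xi_h$. The derivative of the mean score in direction $h$ maps $(\beta-\beta^*,A-A^*)$ to
$$
-(\beta-\beta^*)'\sigma_1h-\int\sigma_2h\,d(A-A^*).
$$

Restrict $\sigma$ to null directions $(\beta,g)$ with $g\in BV$. By (3), it is the sum of the invertible map $(\beta,g)\mapsto(\beta,g/w^*)$ and a remainder of norm at most a constant times $|\beta|+\int|g|\,dA^*$. Helly's theorem shows that the remainder is compact.

If $\sigma h=0$, the second derivative of $L$ in direction $h$ vanishes. Regularity gives $\beta=0$ and $g=0$ almost everywhere, and then $\sigma_2h=0$ gives $g\equiv0$. By the Fredholm alternative, $\sigma$ is continuously invertible on null directions.

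The null fit is thus a consistent zero of a Donsker estimating equation whose mean has a continuously invertible derivative. By [15, theorem 3.3.1], it is $\sqrt n$-consistent and asymptotically linear.

Now assume $\mu\equiv0$. Let $h_{\zeta,v}=v'\tilde Z\mathbf 1\{Y>\zeta\}$, and let $\bar h_{\zeta,v}$ be the null direction with $\sigma\bar h_{\zeta,v}=\sigma h_{\zeta,v}$. The linearization gives, uniformly in $\zeta$ and $|v|\le1$,
$$
v'\hat S(\zeta)=\sqrt n\,\mathbb P_nU_{r^*}[h_{\zeta,v}-\bar h_{\zeta,v}]+o_P(1),
$$
with centered summands. Each replicate has the same expansion, with the summands multiplied by $\kappa_i/E\kappa_1$. By the multiplier central limit theorem [15, section 2.9], $\hat S$ and the $M$ differences between the replicates and $\hat S$ converge jointly to $M+1$ independent copies of a centered Gaussian process $\mathbb Z$.

This process is continuous because $Y$ has no atoms. By (F1) and (F2), its covariance $V_*(\zeta)$ is nonsingular for each $\zeta$, and hence uniformly on $[a,b]$.

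The supremum and the integral of $\mathbb Z'V_*^{-1}\mathbb Z$ are squares of continuous seminorms of $\mathbb Z$, and they are almost surely positive. A continuous seminorm of a centered Gaussian element of a separable Banach space has no positive atoms [14]. Both limit distributions are therefore continuous.

As $M\to\infty$, the sample mean and covariance of $M$ copies of $\mathbb Z$ converge uniformly to $0$ and $V_*$. The empirical distributions of their statistics converge uniformly to the two limit distributions. The rejection probabilities therefore tend to $\pi$. $\Box$

The proof of theorem 1 needs one more lemma. Let $\omega=1-\zeta_0<1/2$ and $\bar\omega=1-\omega$. Given a positive function $p$ with primitive $F$, and $\alpha>0$, define $x^*=x^*(x)\in[x,x+\alpha]$ by
$$
F(x^*)=F_\alpha(x):=\bar\omega F(x)+\omega F(x+\alpha).\tag{4}
$$
The point $x^*$ depends only on the restriction of $p$ to $[x,x+\alpha]$.

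A *patch* is a positive $C^2$ function $p$ on $\mathbb R$ that equals 1 outside a compact set and satisfies $p'/p<1$. Its contribution is
$$
\Phi_p(\alpha)=\omega\int(p'/p)(x^*)\,p(x+\alpha)\,dx .
$$
Fix
$$
0<w<\min\{1,\ \omega\alpha_1/20,\ (1-2\omega)\alpha_1/20\}.
$$
Let $\mathcal E_s$ be the space of $C^\infty$ functions on $\mathbb R$ that vanish on $(-\infty,s]$, with locally uniform convergence of all derivatives.

**Lemma 5.** *Let $s>\alpha_1/2$. For every $e$ in a neighborhood of zero in $\mathcal E_s$, there is a patch whose contribution agrees on $[\alpha_1/2,\infty)$ with a function $\Phi\in\mathcal E_s$ satisfying $e-\Phi\in\mathcal E_{s+w}$. Moreover, $\Phi\to0$ as $e\to0$.*

*Proof.* Put $\epsilon=w/4$. Let $B$ be $\epsilon^{-2}$ times the fourfold convolution of $\mathbf 1_{[0,\epsilon]}$. This cubic spline is nonnegative, $C^2$ and supported on $[0,w]$, and $|B'|\le3/4$. For smooth $\chi$,
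$$
\int B(y)\chi''''(y+z)\,dy=\epsilon^{-2}\nabla^4\chi(z),\qquad\nabla\chi(z)=\chi(z+\epsilon)-\chi(z).
$$
On functions that vanish on a left half-line, $\nabla$ has the right inverse $\phi\mapsto\sum_{j\ge1}\phi(\cdot-j\epsilon)$, which is a locally finite sum. Let $\chi$ be the result of applying this inverse four times to $z\mapsto\epsilon^2e(z/\bar\omega)/\bar\omega$.

Put $s_0=\bar\omega s$. Let $\nu$ be $\chi'''$ multiplied by a fixed smooth cutoff that equals 1 up to $s_0+2w$ and 0 from $s_0+3w$ on. Then $\nu$ is supported in $[s_0,s_0+3w]$, it tends to zero with all derivatives as $e\to0$, and
$$
\bar\omega\int B(y)\nu'(y+\bar\omega\alpha)\,dy=e(\alpha)\qquad\text{for }\alpha\le s+w.\tag{5}
$$

We define the patch through $F$. Let $F(x)=x$ for $x\le0$. Continue by $F'=1+B(F)$ until $F$ reaches $w$, and call this part the *bump*. It lies in $[0,w]$, and on it $p'/p=B'(F)<1$. To the right of the bump, define $F$ by
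$$
\Psi(y)=\bar\omega y+\omega F(y),\qquad\Psi'=1/\{1+\nu(\Psi)\}.
$$
There $p=F'$ equals 1 outside the *ripple* $\Psi^{-1}[s_0,s_0+3w]$. On the ripple, $p$ is smooth and tends to 1 with all derivatives as $e\to0$.

For small $e$ we thus obtain a patch with $|F(y)-y|\le2w$. The ripple then lies in $[s_0-w,s_0+4w]$, and (4) gives
$$
|x^*-x-\omega\alpha|\le4w.\tag{6}
$$
Let $\alpha\ge\alpha_1/2$, so that $\bar\omega\alpha>\omega\alpha>10w$. We compute the two parts of the contribution.

*The point $x^*$ lies in the bump.* By (6), $x<0$ and $x+\alpha>w$. Hence
$$
F_\alpha(x)=\Psi(x+\alpha)-\bar\omega\alpha,\qquad\omega p(x+\alpha)=F_\alpha'(x)-\bar\omega.
$$
Substitute $y=F_\alpha(x)$, for which $dx=\{1+\nu(y+\bar\omega\alpha)\}dy$. Since $\int B'=0$, this part equals
$$
-\bar\omega\int B'(y)\nu(y+\bar\omega\alpha)\,dy=\bar\omega\int B(y)\nu'(y+\bar\omega\alpha)\,dy .
$$
It is smooth in $\alpha$ and tends to zero with all derivatives as $e\to0$. By (5), it equals $e(\alpha)$ for $\alpha\le s+w$.

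*The point $x^*$ lies in the ripple.* By (6), $x$ lies to the left of the ripple and $x+\alpha$ lies to its right, where $F(y)=y+c$ for a constant $c$. Let $F_b$ be the function $F$ obtained with $\nu=0$. Let $\gamma$ equal $p\circ F^{-1}-1$ on the image of the ripple and zero elsewhere. This part equals
$$
\omega\int\gamma'\big(\bar\omega F_b(x)+\omega(x+\alpha+c)\big)\,dx .
$$
The function $\gamma$ is smooth, has uniformly bounded support, and tends to zero with all derivatives. Hence this part is smooth in $\alpha$ and tends to zero with all derivatives.

If $\alpha\le s+w$, then (6) gives $x\ge(1-2\omega)s-6w>w$. The argument of $\gamma'$ then has slope 1 in $x$, and the integral is zero. Adding the two parts proves the lemma. $\Box$

*Proof of theorem 1.* Write $\alpha=\alpha_0$. For any $\Lambda$, the time $T$ is independent of $(C,Z)$ and has survival function
$$
\bar\omega\Lambda(t)+\omega\Lambda(e^\alpha t)=\Lambda(A^*(t)),
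$$
where $A^*$ has a continuous positive derivative. By lemma 3(i), $P$ is regular, with maximizer $(0,A^*)$.

Let $\Delta(\alpha)$ be the mean of $U_{r^*}[1]$ given $Y>\zeta_0$. The unconditional mean is zero, and $Z$ is independent of $(V,\delta,Y)$. Hence $\mu\equiv0$ if $\Delta(\alpha)=0$, while $\mu(\zeta_0)\ne0$ otherwise. By lemmas 2 and 3, it suffices to make $\mathcal K$ the zero set of $\Delta$ in $[\alpha_1,\alpha_2]$.

We construct an unnormalized error density $p$, and put $F(x)=\int_{-\infty}^xp$ and $\Lambda(u)=1-F(\log u)/F(\infty)$. Then $\log A^*(e^x)$ is the point $x^*$ of (4). With $x=\log V$,
$$
U_{r^*}[1]=\begin{cases}(p'/p)(x^*),&\delta=1,\\[2pt]-p(x^*)/\{F(\infty)-F(x^*)\},&\delta=0.\end{cases}
$$
Above the threshold, $\log T$ has density $p(x+\alpha)/F(\infty)$.

Choose $x_-$ with $\log C\ge x_-$ almost surely. From left to right, $p$ consists of four pieces.

1. A translate of a fixed smooth positive *edge*. The edge equals $e^x/(1+e^x)$ for $x\le0$, equals 1 for $x\ge2$, and satisfies $p'/p<1$.
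2. Finitely many translated patches. Their nonconstant parts are more than $\alpha_2$ away from each other, from the nonconstant part of the edge, and from $x_-$.
3. The constant 1 on $[x_-,\log\tau+\alpha_2+1]$.
4. A fixed smooth nonincreasing tail that is eventually a multiple of $e^{-x}$.

The function $p$ is $C^2$ and satisfies $p'/p<1$. Also $f(u)$ is proportional to $(1+cu)^{-1}$ near zero, for some $c>0$, and to $u^{-2}$ near infinity. Thus D1 and D2 hold.

Because $x^*$ depends only on $p$ over $[x,x+\alpha]$, the pieces contribute additively. For $\alpha\in[\alpha_1,\alpha_2]$,
$$
\omega F(\infty)\Delta(\alpha)=R(\alpha)+\sum_{\text{patches}}\Phi(\alpha),\tag{7}
$$
where
$$
R(\alpha)=\omega\int\gamma_0'\big(\omega F_0(y)+\bar\omega F_0(y-\alpha)\big)\,dF_0(y)-\omega E\frac{m_C-\alpha}{m_C-\omega\alpha}.
$$
Here $F_0$ is the primitive of the edge that vanishes at $-\infty$, $\gamma_0=F_0'\circ F_0^{-1}$, and $m_C=\int_{\log C}^\infty p>\alpha_2+1$. The first term comes from the edge and the second from the censored subjects.

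Neither term depends on the patches or on the position of the edge. Near zero, $\gamma_0(u)=1-e^{-u}$, so $\gamma_0'$ is smooth with compact support in $[0,\infty)$. Hence $R$ is smooth on $(0,\alpha_2+1)$.

Choose a smooth function $\phi$ with zero set $\mathcal K$. Choose $e\in\mathcal E_{\alpha_1-w}$ equal to $\phi-R$ on $[\alpha_1,\alpha_2]$. Put $s_j=\alpha_1+(j-2)w$, and fix $j_0$ with $s_{j_0+1}\ge\alpha_2$.

For an integer $m$, start with $e_1=e/m$. Apply lemma 5 to $e_j\in\mathcal E_{s_j}$ to obtain a patch with contribution $\Phi_j$, and set
$$
e_{j+1}=e_j-\Phi_j\in\mathcal E_{s_{j+1}}.
$$
By induction on $j$, each $e_j$ tends to zero as $m\to\infty$. All $j_0$ steps are therefore possible when $m$ is large, and then $\sum_{j\le j_0}\Phi_j=e/m$ on $[\alpha_1,\alpha_2]$.

Insert $m$ copies of each of these $j_0$ patches. The right side of (7) becomes $\phi(\alpha)$, as required. $\Box$

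The remaining examples share a common design. Let $C=\tau$, and let $Y$ be uniform on $[0,1]$ and independent of $Z$. Let $Z=Z_2$ be a scalar process with finitely many continuously differentiable paths, not all equal. For $Y\le1-\omega$, let $T$ have index $0$. For $Y>1-\omega$, let $(T,Z)$ have a fixed law $Q$ whose conditional hazard lies between positive constants. Take $0<a<1-\omega<b<1$, and write $\|r\|^2=E\int_0^\tau r^2$.

**Lemma 6.** *(i) As $\omega\to0$, every maximizer satisfies $\|r^*\|=O(\omega)$ and $L(r^*)-L(0)=O(\omega^2)$.*

*(ii) Suppose that, under $Q$, the marginal survival function of $T$ on $[0,\tau]$ is $\Lambda$, and that $QU_0[Z]=0$. Then, for small $\omega$, the unique maximizer is $0$ and the tests are blind.*

*Proof.* By lemma 1, we need only consider null indices bounded by a constant that does not depend on $\omega$. Let $P_0$ be the law of $(V,\delta,Z)$ in the lower group. The log hazard ratio of $r$ to $0$ is
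$$
y(t)=r(t)+\log k_0(H_r(t))-\log k_0(t).
$$
Thus $|r(t)|\le|y(t)|+c_1\int_0^t|r|$, and Gronwall's inequality gives $\|r\|\le c_2\|y\|$. Consequently
$$
P_0\{l(0)-l(r)\}=E\int_0^\tau f(t)\{e^{y(t)}-1-y(t)\}\,dt\ge c_3\|r\|^2 .
$$
Also $Q\{l(r)-l(0)\}\le c_4\|r\|$. Therefore
$$
0\le L(r^*)-L(0)\le-(1-\omega)c_3\|r^*\|^2+\omega c_4\|r^*\|,
$$
which proves (i).

In (ii), $QU_0[h]=0$ for every null direction $h$. Direct differentiation gives
$$
-\frac{\partial^2}{\partial s^2}l(r+sh)\Big|_{s=0}=k_\delta(H_r(V))\int_0^Vh^2dH_r+k_\delta'(H_r(V))\Big(\int_0^Vh\,dH_r\Big)^2.\tag{8}
$$
Taylor's formula therefore gives $Q\{l(r)-l(0)\}\le c_5\|r\|^2$. For small $\omega$ we obtain $L(r)-L(0)\le-c_3\|r\|^2/2$. Thus $P$ is regular with maximizer $0$.

The conditional mean of $U_0[\tilde Z]$ given $Y$ is zero in both groups. Hence $\mu\equiv0$, and lemma 3 applies. $\Box$

*Proof of theorem 2.* Put $q_j(u)=uk_j(u)$. We have $q_1(e^x)=1-(p'/p)(x)$, and $q_0(e^x)$ is the hazard rate of $p$. If $p$ is log-concave, both functions are nondecreasing.

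With $H=H_r(V)$ and $\bar h=H^{-1}\int_0^Vh\,dH_r$, the right side of (8) equals
$$
k_\delta(H)\int_0^V(h-\bar h)^2dH_r+q_\delta'(H)H\bar h^2\ge0 .
$$
So $l$ is concave in the index. Suppose that this expression has mean zero. The first term, on the event $V=\tau$, shows that $h$ is almost surely constant in time. The second term, for failures near time zero, shows that the constant is zero, because $q_1'(0)=k_1(0)>0$. Thus $L$ is strictly concave and $r^*$ is unique.

The null indices form a convex set, so
$$
PU_{r^*}[r-r^*]\le0\quad\text{for every null index }r.\tag{9}
$$
For a threshold index $r_1=r+v'\tilde Z\mathbf 1\{Y>\zeta\}$, inequality (9) and concavity give
$$
v'\mu(\zeta)\ge PU_{r^*}[r_1-r^*]\ge L(r_1)-L(r^*).
$$
If $D(P)>0$, the right side is positive for some $r_1$, and lemma 2 applies.

If $p$ is not log-concave, then $q_1'(u_0)<0$ for some $u_0>0$. Take $C=\tau>u_0$. Choose a smooth survival function $S_1$ with positive density on $[0,\tau]$ and $S_1(\tau)>0$, so concentrated near $u_0$ that $E_{S_1}\{Vq_\delta'(V)\}<0$. For small $\varepsilon$, the function
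$$
S_0=(\Lambda-\varepsilon S_1)/(1-\varepsilon)
$$
is also a survival function on $[0,\tau]$, with positive density and $S_0(\tau)>0$.

Let $Z$ equal $-1,0,1$ with probabilities $\varepsilon/2,\ 1-\varepsilon,\ \varepsilon/2$. Under $Q$, let $T$ have survival function $S_{|Z|}$. The marginal survival function is $\Lambda$, and $QU_0[Z]=0$ by symmetry. By lemma 6(ii), for small $\omega$ the tests are blind and $r^*=0$.

At $\eta=0$, the function $\eta\mapsto Ql(\eta Z)$ has first derivative zero and second derivative $-\varepsilon E_{S_1}\{Vq_\delta'(V)\}>0$. Hence $D(P)>0$. $\Box$

*Proof of lemma 4.* In a frailty model the error is $\log E-\log W$, where $E$ is standard exponential and independent of $W$. The density of $\log E$ is log-concave, which covers the Cox model. The density of $\log W$ is log-concave for gamma, inverse Gaussian and log-normal $W$, and convolution preserves log-concavity. Gamma frailties give the odds-rate family.

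For the last family, put $y=1+2cu+u^2$. Then
$$
q_1'(u)=\frac{4(c+2u+cu^2)}{y^2}-\frac c{(c+u)^2}\ge0,
$$
because $c+2u+cu^2\ge cy$ and $4(c+u)^2\ge y$. $\Box$

*Proof of theorem 3.* Let $r_0$ be the true index. Inequality (9) holds at any maximizer, with or without concavity. It gives
$$
(\alpha_0,\eta_0')\mu(\zeta_0)\ge PU_{r^*}[r_0-r^*].
$$
Condition on $(C,Z,Y)$ and change time to $u=H_{r^*}(t)$. The fitted index becomes $0$, the true index becomes $h=(r_0-r^*)\circ H_{r^*}^{-1}$, and the censoring time becomes $c=H_{r^*}(C)$. Therefore
$$
PU_{r^*}[r_0-r^*]=EJ_c(h)\ge\rho(\Lambda)\,EK_c(h)=\rho(\Lambda)D(P).
$$
This proves the lower bound in (i). Together with lemma 2, it proves (ii).

Both $J_c$ and $K_c$ are continuous under bounded almost everywhere convergence, so smooth $h$ suffice in the definition of $\rho$. Fix such an $h\ne0$, and use the design of lemma 6 with $\tau=c$. Let $Z$ equal $h$ or $0$ with equal probability, and let $T$ have index $Z$ under $Q$. This is a model alternative with $\alpha_0=\beta_0=0$ and $\eta_0=1$. By lemma 6(i),
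$$
(\alpha_0,\eta_0)\mu(\zeta_0)=\tfrac12\omega J_c(h)+o(\omega),\qquad D(P)=\tfrac12\omega K_c(h)+O(\omega^2).
$$
Letting $\omega\to0$ proves the identity in (i).

For $c=1/m$ and $h\equiv\log m$, both $J_c(h)$ and $K_c(h)$ equal $\{1-\Lambda(1)\}\log m+O(1)$ as $m\to\infty$. Hence $\rho\le1$. In the log-concave case, $l(h)-l(0)\le U_0[h]$, so $\rho\ge1$.

For (iii), take a smooth $h$ with $J_c(h)<0$, and again let $\tau=c$. For any bounded $g$,
$$
J_c(g)=E_0\big[U_0[g]\{e^{l(g)-l(0)}-1\}\big].
$$
It follows that $J_c(g)=O(\|g\|_\infty^2)$ as $\|g\|_\infty\to0$, and that $J_c(sh)/s^2\to E_0U_0[h]^2>0$ as $s\to0$. Fix $s_1\in(0,1)$ with $J_c(s_1h)>0$.

For small $\varepsilon$, define a continuously differentiable index $g_s$ by
$$
\varepsilon\Lambda(H_{sh})+(1-\varepsilon)\Lambda(H_{g_s})=\Lambda\quad\text{on }[0,c].\tag{10}
$$
It depends continuously on $s$, and $\|g_s\|_\infty=O(\varepsilon)$ uniformly for $s\in[s_1,1]$. Hence
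$$
\varepsilon J_c(sh)+(1-\varepsilon)J_c(g_s)=\varepsilon J_c(sh)+O(\varepsilon^2).
$$
For small $\varepsilon$, the left side is positive at $s_1$ and negative at 1. Choose $s$ at which it vanishes.

Let $Z$ equal $sh$ with probability $\varepsilon$ and $g_s$ otherwise. The two paths differ, by (10). Let $T$ have index $Z$ under $Q$. Equation (10) and the choice of $s$ are exactly the two hypotheses of lemma 6(ii). $\Box$

*Proof of theorem 4.* Rescaling $W$ only rescales time, so it leaves $\rho$ unchanged. For a constant $h>0$, formula (2) gives
$$
J_c(h)\le hI,\qquad I=\int_0^c\{1-uk_1(u)\}e^hf(e^hu)\,du .
$$

Let $W_1$ equal $1$ or $e^{-\theta}$ with equal probability, where $\theta\ge10$, and let $\Lambda_1$ be its transformation. Put $c=\theta-2$ and $h=\log(2e^\theta/c)>0$. On $[0,c]$,
$$
k_1(u)\ge(1+e^{u-\theta})^{-1}>0.88,\qquad e^hf(e^hu)\ge c^{-1}e^{-2u/c}.
$$
Since $c\ge8$,
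$$
I\le1-0.88\,\frac c4\,(1-3e^{-2})<0 .
$$
This proves the assertion about two-point distributions.

For density, let $\Lambda$ come from any $W$ with law in $\mathcal W$, and fix $\varepsilon\in(0,1)$. Consider the transformation
$$
(1-\varepsilon)\Lambda(u/m)+\varepsilon\Lambda_1(u).
$$
As $m\to\infty$, its first two derivatives converge uniformly to those of $\varepsilon\Lambda_1$. Its integral $I$ thus converges to $\varepsilon$ times that of $\Lambda_1$, so $\rho<0$ for large $m$. After rescaling, its frailty equals $W$ with probability $1-\varepsilon$ and $mW_1$ with probability $\varepsilon$. This law belongs to $\mathcal W$ and is within $\varepsilon$ of the law of $W$ in total variation.

For openness, suppose that $J_c(h)<0$ for some $c$ and $h$. By continuity, we may take $h=0$ near the origin. Then (2) depends continuously on $\Lambda,\Lambda',\Lambda''$, and only through their restrictions to a compact subset of $(0,\infty)$. Weak convergence of frailty distributions implies uniform convergence of these three functions on such a set. The inequality therefore persists in a neighborhood. $\Box$

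*Proof of proposition 1.* Integration by parts shows that the summands in $\hat R_n$ are uniformly Lipschitz in $(\beta,A)$ on bounded sets. At a fixed parameter they are processes of uniformly bounded variation in $t$, multiplied by $\mathbf 1\{Y>\zeta\}$, and so they form a Donsker class.

Under $H_0$ the summands are centered at the true parameter. Lemma 3 then gives $\hat R_n=O_P(n^{-1/2})$. Hence $P[\hat R_n>n^{-1/4}]\to0$ under $H_0$, and also under contiguous sequences.

Now let $P$ be a model alternative. We show that $\liminf\hat R_n>0$ almost surely. Write $\lambda_r=k_0(H_r)e^r$ for the hazard of the index $r$. The limits in lemma 1 lie in a set that is compact in the uniform norm, and the strong law holds uniformly over that set. If $\hat R_n\to0$ along a subsequence, then for some maximizer $r^*$ and almost every $t$,
$$
P\big[\mathbf 1_E\mathbf 1\{V\ge t\}\bar Z(t)\{\lambda_{r_0}(t)-\lambda_{r^*}(t)\}\big]=0,
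$$
both for $E=\{Y>\zeta_0\}$ and for its complement.

On each of these events, $h(t)=r_0(t)-r^*(t)$ is a linear function of $\bar Z(t)$ with nonrandom coefficients. Therefore
$$
P\big[\mathbf 1\{V\ge t\}h(t)\{\lambda_{r_0}(t)-\lambda_{r^*}(t)\}\big]=0.\tag{11}
$$
By the mean value theorem, $\lambda_{r_0}-\lambda_{r^*}=\bar\lambda\,(h+e)$, where $\bar\lambda$ lies between positive constants and $|e(t)|\le c_1\int_0^t|h|$.

Put $y(t)=\{P\,\mathbf 1\{V\ge t\}h(t)^2\}^{1/2}$. Applying the Cauchy–Schwarz and Minkowski inequalities to (11) gives $y(t)\le c_2\int_0^ty$ for almost every $t$. Gronwall's inequality yields $y=0$. By A1, this means $r_0=r^*$, which contradicts (F2). $\Box$
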